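# APPROXIMATION OF GAP VECTORS FOR CONVEX PROBLEMS WITHOUT COMMON SOLUTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ and $f$ be proper lower semicontinuous convex functions on a real Hilbert space $H$, and let $h:H\to\mathbb R$ be convex with Lipschitz continuous gradient. Put $F=\partial\varphi$, $B=\partial f$ and $A=\nabla h$. Hojo and Takahashi gave an iteration which converges to a common zero of $A+B$ and $F$ when one exists. In this paper, we assume instead that $\varphi$ and $h+f$ are bounded below, so that the iterates may tend to infinity. For fixed step sizes in their range and nonincreasing viscosity parameters tending to zero, we prove that the displacement made by each of the three operators still converges strongly. The limits are independent of the starting point and of the viscosity term. The proof rests on a smoothing estimate for finite compositions of proximal and gradient steps. It also shows that the individual steps of cyclic projections onto finitely many nonempty closed convex sets always converge strongly, and it gives rates of asymptotic regularity of optimal order for that method. Examples in the plane show that the convex potentials, the lower bound and the monotonicity of the parameters cannot be omitted.

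## 1. Introduction

Let $H$ be a real Hilbert space and let $\operatorname{Fix}(S)$ denote the fixed point set of a mapping $S$. Given $\alpha>0$, we say that $A$ is $\alpha$-inverse-strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. Throughout the paper, $g:H\to H$ is a contraction with constant $k\in(0,1)$, $G$ is a bounded linear self-adjoint operator with $\langle Gx,x\rangle\ge\overline\gamma\|x\|^2$ for some $\overline\gamma>0$, and $0<\gamma<\overline\gamma/k$. For maximal monotone operators $B$ and $F$ we write $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$.

Building on the scheme of Marino and Xu [13], Hojo and Takahashi [11] obtained the following result.

**Theorem 1.** *Let $C\subset H$ be nonempty, closed and convex, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $B$ and $F$ be maximal monotone with $\operatorname{dom}F\subset C$. Assume that $\Omega=(A+B)^{-1}0\cap F^{-1}0$ is nonempty. Take $\alpha_n,\beta_n\in(0,1)$, $\lambda_n\in(0,2\alpha]$ and $r_n>0$ such that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\lambda_n$, $r_n$, $\beta_n$, $1-\beta_n$ are bounded away from zero. Then every sequence satisfying*
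$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\}$$
*converges strongly to the unique fixed point of $P_\Omega(I-G+\gamma g)$.*

Two solvable problems need not have a common solution, and it is natural to ask what the iteration computes when they do not. Fix $\lambda_n=\lambda$ and $r_n=r$, and put $S=J_\lambda(I-\lambda A)T_r$. Even $\operatorname{Fix}(S)$ may now be empty. Each application of $S$ consists of three displacements, which measure the disagreement between the two problems. *Do these displacements converge when the iterates do not?*

We recall what is known without the viscosity term. When the composition has a fixed point, the displacements converge; see [6] for projections and [8] for two resolvents. Without fixed points, convergence is known for two projections [5], and for two proximal mappings whose joint energy is bounded below [8]. In those cases the iteration is an alternating minimization. For three or more projections, even the limit cycles have no variational characterization [3].

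Bauschke [4] proved that, for any number of projections, the *sum* of the displacements tends to zero, and Kohlenbach [12] gave a polynomial rate. Candidates for the individual limits were constructed through duality by Alwadani, Bauschke, Revalski and Wang [1]; see also Simons [15]. Bauschke and Wang [9] extended the construction to proximal mappings. As far as we know, it has not been shown that the iteration finds these vectors when there are three or more general sets and no fixed point.

In this paper, we answer the question affirmatively when $F=\partial\varphi$, $B=\partial f$ and $A=\nabla h$ on all of $H$, the functions $\varphi$ and $h+f$ are bounded below, and $\{\alpha_n\}$ is nonincreasing with limit zero (Theorem 10). The endpoint $\lambda=2\alpha$ and the choice $\alpha_n\equiv0$ are both included. We deduce this from a theorem for any finite number of steps (Theorem 8), which also settles the case of cyclic projections (Theorem 11). For general maximal monotone operators the answer is negative, even in $\mathbb R^2$ and even if both problems are solvable (Example 12).

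The main tool is Lemma 7, an analogue of the smoothing estimate of Brézis for gradient flows [10], whose weighted summation we borrow. A composition of gradient steps is in general not a gradient step, so its energy inequality contains an error term. This term is bounded by the product of the displacements and their increments, and the increments are controlled by the decrease of the residual. As a by-product, the rates $o(1/n)$ and $o(1/\sqrt n)$ known for cyclic projections onto subspaces [2, 14] extend to closed convex sets whenever the composition has a fixed point.

## 2. Preliminaries

For $x,y\in H$ we have
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$
If $S:H\to H$ is nonexpansive and $x_n-Sx_n\to0$, then every weak cluster point of $\{x_n\}$ belongs to $\operatorname{Fix}(S)$; see [7]. The operator $V=G-\gamma g$ is strongly monotone with constant $\eta=\overline\gamma-\gamma k$. For a nonempty closed convex set $D$, the mapping $P_D(I-V)$ has exactly one fixed point $z_0$, and $\langle Vz_0,z-z_0\rangle\ge0$ for all $z\in D$; see [11, Lemma 6].

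We write elements of the Hilbert space $H^m$ as $q=(q^1,\dots,q^m)$ and put
$$Z=\Big\{q\in H^m:\sum_iq^i=0\Big\},\qquad (Mq)^i=\sum_{j<i}q^j .$$
Then $\|M\|\le m$ and
$$\langle Mq,q\rangle=\tfrac12\Big\|\sum_iq^i\Big\|^2-\tfrac12\|q\|^2.\tag{2.2}$$

For a proper lower semicontinuous convex function $f$ with conjugate $f^*$, put
$$D_f(x,q)=f(x)+f^*(q)-\langle q,x\rangle\ge0.$$
The Moreau envelope $\widehat f(x)=\min_z\{f(z)+\frac12\|x-z\|^2\}$ is convex, has the nonexpansive gradient $I-(I+\partial f)^{-1}$, and has the conjugate $f^*+\frac12\|\cdot\|^2$; see [7]. Consequently, for $q\in\operatorname{dom}f^*$,
$$D_{\widehat f}(x,q)=\min_z\big\{D_f(z,q)+\tfrac12\|x-z-q\|^2\big\},\tag{2.3}$$
and the minimum is attained at $z=(I+\partial f)^{-1}x$.

We shall use three known lemmas.

**Lemma 2** ([7, Theorem 18.15]). *Let $\psi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Then $\nabla\psi$ is $\frac1L$-inverse-strongly monotone, $\psi^*-\frac1{2L}\|\cdot\|^2$ is convex, and for $x,y\in H$,*
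$$\tfrac1{2L}\|\nabla\psi(y)-\nabla\psi(x)\|^2\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac L2\|y-x\|^2.$$
*In particular, $\|\nabla\psi\|^2\le2L\psi$ if $\psi\ge0$.*

**Lemma 3** (Fenchel duality; see [7, Chapter 15]). *Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on $H$, all but at most one of them real-valued. Then*
$$\inf_{x\in H}\sum_if_i(x)=-\min_{q\in Z}\sum_if_i^*(q^i),$$
*where both sides may equal $-\infty$.*

**Lemma 4** ([16]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_n\rho_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup\rho_n\le0$. Then $s_n\to0$.*

## 3. Strong Convergence Theorem

In this section we make the following assumption.

**(H)** For $i=1,\dots,m$, the function $\psi_i:H\to\mathbb R$ is convex and has an $L_i$-Lipschitz gradient, where $1\le L_i\le2$. The numbers $a,b$ satisfy $0\le a\le b<1$. Either all $L_i<2$, or $a>0$ and exactly one $L_i$ equals $2$.

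Under (H) there is $\kappa\in(0,1]$ such that
$$Q(q):=\sum_i\Big(\frac1{L_i}-\frac12\Big)\|q^i\|^2+\frac a2\Big\|\sum_iq^i\Big\|^2\ge\kappa\|q\|^2,\qquad q\in H^m.\tag{3.1}$$
Indeed, any one component of $q$ is a linear combination of $\sum_iq^i$ and the other components. The letter $K$ denotes positive constants which depend only on $m$, $\kappa$ and $b$.

Put
$$S=(I-\nabla\psi_m)\cdots(I-\nabla\psi_1),\qquad R=I-S,\qquad\Psi=\sum_i\psi_i .$$
By Lemma 2, $S$ is nonexpansive. For $x\in H$, define
$$x^0=x,\qquad p^i(x)=\nabla\psi_i(x^{i-1}),\qquad x^i=x^{i-1}-p^i(x),\qquad E(x)=\sum_i\psi_i(x^{i-1}).$$
Thus $p(x)\in H^m$ lists the displacements, $Rx=\sum_ip^i(x)$ and $x^{i-1}=x-(Mp(x))^i$.

We first identify the limit. If $d\in Z$ and $\psi_i^*(d^i)<\infty$ for all $i$, put
$$\psi_i^d(y)=D_{\psi_i}\big(y-(Md)^i,d^i\big)\ge0,\qquad\Psi_d=\sum_i\psi_i^d .$$
The next lemma adapts the dual construction of [1, 9, 15] to gradient steps.

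**Lemma 5.** *Assume (H) and let $\Psi$ be bounded below. Then there is exactly one $d\in Z$ such that all $\psi_i^*(d^i)$ are finite and $\inf\Psi_d=0$. Replacing each $\psi_i$ by $\psi_i^d$ leaves $L_i$ and $S$ unchanged, replaces $p(x)$ by $p(x)-d$, and replaces $E(x)$ by $\sum_iD_{\psi_i}(x^{i-1},d^i)$.*

*Proof.* By Lemma 3, the function $\Theta(q)=\sum_i\psi_i^*(q^i)$ is proper on the Hilbert space $Z$. For $d\in\operatorname{dom}\Theta$ we have
$$(\psi_i^d)^*(q^i)=\psi_i^*(d^i+q^i)-\psi_i^*(d^i)+\langle(Md)^i,q^i\rangle.$$
By Lemma 3 again, $\inf\Psi_d=0$ if and only if
$$\Theta(d+q)-\Theta(d)+\langle Md,q\rangle\ge0,\qquad\forall q\in Z.$$
Put $\Theta_0=\Theta-\frac14\|\cdot\|^2$ on $Z$. By Lemma 2, $\Theta_0-\frac12Q$ is convex on $Z$. Hence $\partial\Theta_0$ is maximal monotone and strongly monotone there. The last condition reads
$$0\in\partial\Theta_0(d)+P_Z(M+\tfrac12I)d .$$
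By (2.2), the bounded linear operator $P_Z(M+\frac12I)$ is skew on $Z$. The sum is therefore maximal monotone and strongly monotone, and it has exactly one zero.

By induction, the points generated from $x$ by the functions $\psi_i^d$ are $x^i+\sum_{j\le i}d^j$. Since $d\in Z$, the remaining assertions follow. $\square$

We call $d$ the *gap vector* of $\psi_1,\dots,\psi_m$. Lemma 5 reduces our problem to nonnegative functions, for which we have the following estimates.

**Lemma 6.** *Assume (H) and let $\psi_i\ge0$ for all $i$. Then, for $x,y\in H$,*
$$\|p(x)\|^2\le4E(x),\qquad\|Rx\|^2\le4mE(x),\tag{3.2}$$
$$\langle Rx,x-y\rangle-\tfrac{1-a}2\|Rx\|^2\ge\kappa E(x)-(1+\tfrac2\kappa)\Psi(y),\tag{3.3}$$
$$\langle Ry-Rx,y-x\rangle-\tfrac{1-a}2\|Ry-Rx\|^2\ge\kappa\|p(y)-p(x)\|^2,\tag{3.4}$$
$$E(y)-E(x)\le\langle Ry,y-x\rangle+m\|p(y)\|\,\|p(y)-p(x)\|.\tag{3.5}$$

*Proof.* Write $p=p(x)$ and $P=\sum_i\|p^i\|^2/(2L_i)$. We have $\frac14\|p\|^2\le P\le\frac12\|p\|^2$, and $P\le E(x)$ by Lemma 2. This gives (3.2).

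Put $q^i=\nabla\psi_i(y)$, so that $\|q\|^2\le4\Psi(y)$. From (2.2) and Lemma 2,
$$\begin{aligned}\langle Rx,x-y\rangle-\tfrac12\|Rx\|^2+\tfrac12\|p\|^2&=\sum_i\langle p^i,x^{i-1}-y\rangle\\&\ge E(x)-\Psi(y)+\sum_i\frac{\|p^i-q^i\|^2}{2L_i}\\&\ge E(x)-\Psi(y)+P-\|p\|\|q\|.\end{aligned}$$
Hence the left side of (3.3) is at least
$$E(x)-P+Q(p)-\|p\|\|q\|-\Psi(y)\ge E(x)-P+\tfrac\kappa2\|p\|^2-\tfrac1{2\kappa}\|q\|^2-\Psi(y).$$
Since $E(x)-P\ge\kappa(E(x)-P)$ and $\frac\kappa2\|p\|^2\ge\kappa P$, we obtain (3.3).

Next put $u=p(y)-p(x)$, so that $y^{i-1}-x^{i-1}=y-x-(Mu)^i$. Summing the inequalities $\langle u^i,y^{i-1}-x^{i-1}\rangle\ge\|u^i\|^2/L_i$ and using (2.2) and (3.1), we obtain (3.4). Finally, convexity gives
$$E(y)-E(x)\le\sum_i\langle p^i(y),y^{i-1}-x^{i-1}\rangle=\langle Ry,y-x\rangle-\langle p(y),Mu\rangle,$$
which proves (3.5). $\square$

Put $c_0=2\kappa(1-b)$ and $K_0=2+4/\kappa$. For $t\in[1-b,1-a]$, (3.3) yields
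$$\|x-tRx-y\|^2\le\|x-y\|^2-c_0E(x)+K_0\Psi(y).\tag{3.6}$$
Along an orbit, this controls only the averages of $E$. The following smoothing estimate passes from the averages to the last iterate.

**Lemma 7.** *Assume (H) and let $\psi_i\ge0$ for all $i$. Let $N\ge1$ and*
$$x_{j+1}=x_j-t_jw_j,\qquad w_j=Rx_j+\xi_j,\qquad t_j\in[1-b,1-a]\qquad(0\le j\le N).$$
*Suppose that $\|\xi_j\|\le\delta$ for $j\le N$ and*
$$\|\xi_{j+1}-\xi_j\|\le\delta_j+\frac{\|w_j\|}N\qquad(j<N),$$
*where $\delta_j\ge0$ and $\sum_{j<N}\delta_j\le\delta$. Then*
$$N^2\|Rx_N\|^2\le K\Big(\sum_{j=0}^NE(x_j)+N^2\delta^2\Big),\tag{3.7}$$
*and, for every $y\in H$,*
$$N^2\|Rx_N\|^2+NE(x_N)\le K\big(\|x_0-y\|^2+N\Psi(y)+N^2\delta^2\big).\tag{3.8}$$

*Proof.* Write $E_j=E(x_j)$, $p_j=p(x_j)$, $\pi_j=\|p_{j+1}-p_j\|$ and $\zeta_j=Rx_{j+1}-Rx_j$. Then $\|\zeta_j\|^2\le m\pi_j^2$. Put
$$\Lambda=\sum_{j=0}^NE_j+N^2\delta^2,\qquad W=\max_{0\le j\le N}j\|w_j\|,$$
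$$X=\sum_{j<N}(j+1)\|w_j\|^2,\qquad Y=\sum_{j<N}(j+1)^2\pi_j^2 .$$

We first bound $X$ in terms of $Y$. Since $Rx_{j+1}=w_j-\xi_j+\zeta_j$ and $t_j\le1$,
$$\begin{aligned}\langle Rx_{j+1},x_{j+1}-x_j\rangle&\le-t_j\|w_j\|^2+t_j(\delta+\|\zeta_j\|)\|w_j\|\\&\le-\tfrac{t_j}2\|w_j\|^2+\delta^2+m\pi_j^2.\end{aligned}$$
Using (3.5) and $\pi_j\le\|p_j\|+\|p_{j+1}\|$, we get
$$\tfrac{1-b}2\|w_j\|^2\le E_j-E_{j+1}+\delta^2+2m(\|p_j\|+\|p_{j+1}\|)\pi_j .$$
Multiply by $j+1$ and sum over $j<N$. We have $\sum_{j<N}(j+1)(E_j-E_{j+1})\le\sum_{j<N}E_j$, and $\sum_{j<N}(\|p_j\|+\|p_{j+1}\|)^2\le16\Lambda$ by (3.2). The Cauchy–Schwarz inequality gives
$$\tfrac{1-b}2X\le\Lambda+8m\sqrt{\Lambda Y}.\tag{3.9}$$

We next bound $Y$ and $W$ in terms of $X$. Applying (3.4) to $x_j$ and $x_{j+1}$ and using $t_j\le1-a\le1$, we obtain
$$\|w_j+\zeta_j\|^2\le\|w_j\|^2-2\kappa\pi_j^2 .$$
Since $w_{j+1}=w_j+\zeta_j+(\xi_{j+1}-\xi_j)$, it follows that
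$$\|w_{j+1}\|^2+2\kappa\pi_j^2\le\big(\|w_j\|+\|\xi_{j+1}-\xi_j\|\big)^2 .$$
For $j<N$ we have $(j+1)(1+1/N)\le j+2$. Therefore
$$\begin{aligned}(j+1)^2\big(\|w_{j+1}\|^2+2\kappa\pi_j^2\big)&\le\big(j\|w_j\|+2\|w_j\|+N\delta_j\big)^2\\&\le j^2\|w_j\|^2+8(j+1)\|w_j\|^2+2WN\delta_j+2N^2\delta_j^2 .\end{aligned}$$
Summation shows that both $W^2$ and $2\kappa Y$ are at most
$$8X+2W\sqrt\Lambda+2\Lambda\le8X+\tfrac12W^2+4\Lambda.$$
Thus
$$\max\{W^2,2\kappa Y\}\le16X+8\Lambda.\tag{3.10}$$
By (3.9) and (3.10), $Y\le K(\Lambda+\sqrt{\Lambda Y})$. Hence $Y$, $X$ and $W^2$ are all at most $K\Lambda$. Since $N\|Rx_N\|\le W+N\delta$, we have (3.7).

To prove (3.8), denote the expression in parentheses on its right side by $\Lambda'$, and put $\rho=\max_{j\le N+1}\|x_j-y\|$. By (2.1) and (3.6),
$$\|x_{j+1}-y\|^2+c_0E_j\le\|x_j-y\|^2+K_0\Psi(y)+2\delta\rho\qquad(0\le j\le N).$$
Summing, we see that both $\rho^2$ and $c_0\sum_{j\le N}E_j$ are at most $K\Lambda'+4\rho\sqrt{\Lambda'}$. Hence $\rho^2\le K\Lambda'$ and $\Lambda\le K\Lambda'$. Now (3.7) gives $N^2\|Rx_N\|^2\le K\Lambda'$, and (3.3) gives
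$$\kappa NE_N\le N\|Rx_N\|\rho+KN\Psi(y)\le K\Lambda'.\qquad\square$$

We can now prove the main theorem. It does not assume that $S$ has a fixed point.

**Theorem 8.** *Assume (H), let $\Psi$ be bounded below, and let $d$ be the gap vector. Let $\{\beta_n\}\subset[a,b]$, and let $\{\alpha_n\}\subset[0,1]$ be nonincreasing with $\alpha_n\to0$. Let $x_1\in H$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)Sx_n\}.$$
*Then, for $i=1,\dots,m$,*
$$\|p^i(x_n)-d^i\|\to0\qquad\text{and}\qquad D_{\psi_i}(x_n^{i-1},d^i)\to0 .$$
*Moreover:*

(i) *if $\operatorname{Fix}(S)=\emptyset$, then $\|x_n\|\to\infty$;*

(ii) *if $\operatorname{Fix}(S)\ne\emptyset$ and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges strongly to the fixed point $z_0$ of $P_{\operatorname{Fix}(S)}(I-G+\gamma g)$.*

*Proof.* By Lemma 5, we may assume that $\psi_i\ge0$, $\inf\Psi=0$ and $d=0$. In view of (3.2), the first assertion then amounts to $E(x_n)\to0$.

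Put $t_n=1-\beta_n$ and
$$v_n=GSx_n-\gamma g(x_n)=Vx_n-GRx_n.$$
The iteration becomes
$$x_{n+1}=x_n-t_nw_n,\qquad w_n=Rx_n+\alpha_nv_n.$$
The mapping $GS-\gamma g$ is Lipschitz continuous with constant $\ell=\|G\|+\gamma k$.

*Step 1: a recursion for the distance.* Fix $y\in H$ and put $\Gamma_n=\|x_n-y\|^2$. In this step, $K_1,K_2,K_3$ are constants which may depend on $y$ and on the data, but not on $n$. By (2.1) and (3.6),
$$\Gamma_{n+1}\le\Gamma_n-c_0E(x_n)+K_0\Psi(y)-2t_n\alpha_n\langle v_n,x_{n+1}-y\rangle.$$
We have $\|v_n\|+\|G\|\sqrt{\Gamma_n}\le K_1\sqrt{1+\Gamma_n}$, and hence
$$\begin{aligned}\langle v_n,x_{n+1}-y\rangle&=\langle Vx_n,x_n-y\rangle-\langle GRx_n,x_n-y\rangle-t_n\langle v_n,Rx_n\rangle-t_n\alpha_n\|v_n\|^2\\&\ge\eta\Gamma_n+\langle Vy,x_n-y\rangle-K_1\|Rx_n\|\sqrt{1+\Gamma_n}-K_1^2\alpha_n(1+\Gamma_n).\end{aligned}$$
By (3.2),
$$2\alpha_nK_1\|Rx_n\|\sqrt{1+\Gamma_n}\le c_0E(x_n)+\frac{4mK_1^2}{c_0}\alpha_n^2(1+\Gamma_n).$$
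Combining these inequalities, we obtain
$$\Gamma_{n+1}\le(1-2\eta t_n\alpha_n)\Gamma_n-2t_n\alpha_n\langle Vy,x_n-y\rangle+K_2\alpha_n^2(1+\Gamma_n)+K_0\Psi(y).\tag{3.11}$$
Put $\mu=\eta(1-b)$. Since $-2\langle Vy,x_n-y\rangle\le\frac\eta2\Gamma_n+\frac2\eta\|Vy\|^2$ and $\alpha_n\to0$, for all large $n$ we have
$$\Gamma_{n+1}\le(1-\mu\alpha_n)\Gamma_n+K_3\alpha_n+K_0\Psi(y).\tag{3.12}$$

*Step 2: growth of the iterates.* With the convention $1/0=\infty$, define
$$\tau_1=1,\qquad\tau_{n+1}=\min\{\tau_n+1,\,1/\alpha_{n+1}\}.$$
Since $\{\alpha_n\}$ is nonincreasing and tends to zero,
$$\alpha_n\tau_n\le1,\qquad\tau_n\le\tau_{n+1}\le\tau_n+1,\qquad\tau_n\le n,\qquad\tau_n\to\infty .$$
We claim that
$$\|x_n\|^2/\tau_n\to0.\tag{3.13}$$

Let $\varepsilon>0$ and choose $y$ with $K_0\Psi(y)\le\varepsilon/2$. By (3.12), there is $n_0$ such that $\mu\alpha_n\le1$ and $\Gamma_{n+1}\le(1-\mu\alpha_n)\Gamma_n+\varepsilon$ for $n\ge n_0$. Put $\varepsilon'=(1+1/\mu)\varepsilon$. We show by induction that
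$$\Gamma_n\le\Gamma_{n_0}+\varepsilon'\tau_n\qquad(n\ge n_0).$$
If $\tau_{n+1}=\tau_n+1$, the induction step follows from $\Gamma_{n+1}\le\Gamma_n+\varepsilon$. Otherwise $\alpha_n\tau_{n+1}\ge\alpha_{n+1}\tau_{n+1}=1$, and
$$\Gamma_{n+1}\le\Gamma_{n_0}+(1-\mu\alpha_n)\varepsilon'\tau_{n+1}+\varepsilon\le\Gamma_{n_0}+\varepsilon'\tau_{n+1}-\mu\varepsilon'+\varepsilon\le\Gamma_{n_0}+\varepsilon'\tau_{n+1}.$$
Thus $\limsup\|x_n\|^2/\tau_n\le\varepsilon'$, and (3.13) follows.

*Step 3: convergence of the displacements.* For large $n$, put $N=\lfloor\tau_n/(2+2\ell)\rfloor\ge1$. If $n-N\le j\le n$, then $j\ge n/2$ and $\tau_n/2\le\tau_j\le\tau_n$. Hence $\alpha_j\le2/\tau_n$ and $\ell\alpha_j\le1/N$. Put
$$\xi_j=\alpha_jv_j,\qquad\delta_j=(\alpha_j-\alpha_{j+1})\|v_j\|,\qquad\delta=\frac2{\tau_n}\max_{n-N\le j\le n}\|v_j\|.$$
Then $\|\xi_j\|\le\delta$ for these $j$, and $\sum_{j=n-N}^{n-1}\delta_j\le\delta$. Furthermore,
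$$\|\xi_{j+1}-\xi_j\|\le\delta_j+\alpha_{j+1}\ell\|x_{j+1}-x_j\|\le\delta_j+\|w_j\|/N.$$
So Lemma 7 applies to $x_{n-N},\dots,x_{n+1}$. For every $y\in H$ it gives
$$E(x_n)\le K\Big(\frac{\|x_{n-N}-y\|^2}N+\Psi(y)+N\delta^2\Big).$$
As $n\to\infty$, we have $N/\tau_n\to1/(2+2\ell)$. By (3.13) and the Lipschitz continuity of $GS-\gamma g$, the first and third terms tend to zero. Therefore $\limsup E(x_n)\le K\Psi(y)$. Since $\inf\Psi=0$, we conclude that $E(x_n)\to0$.

*Step 4: the iterates.* This step is standard. By (3.2), $Rx_n\to0$, so all weak cluster points of $\{x_n\}$ lie in $\operatorname{Fix}(S)$. This proves (i).

If $z\in\operatorname{Fix}(S)$, then (3.3) and $\inf\Psi=0$ give $E(z)=0$. Hence $p(z)=0$ and $\Psi(z)=0$. For (ii), take $y=z_0$. By (3.12), $\{x_n\}$ is bounded, and so $\liminf\langle Vz_0,x_n-z_0\rangle\ge0$. Lemma 4 and (3.11) now give $x_n\to z_0$. $\square$

In terms of the original functions, Step 4 shows that
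$$p(z)=d\quad\text{and}\quad\Psi_d(z)=0,\qquad\forall z\in\operatorname{Fix}(S).\tag{3.14}$$
Without the viscosity term we also obtain rates.

**Theorem 9.** *Under the assumptions of Theorem 8, let $\alpha_n=0$ for all $n$. Then, for $n\ge1$,*
$$n^2\|Rx_{n+1}\|^2+n\|p(x_{n+1})-d\|^2\le K\inf_{y\in H}\big\{\|x_1-y\|^2+n\Psi_d(y)\big\}.$$
*In particular, $\|Rx_n\|=o(1/\sqrt n)$. If $\operatorname{Fix}(S)\neq\emptyset$, the right side is at most $K\operatorname{dist}(x_1,\operatorname{Fix}(S))^2$, and*
$$\|Rx_n\|=o(1/n),\qquad\|p(x_n)-d\|=o(1/\sqrt n).$$

*Proof.* Normalize the functions as in the proof of Theorem 8. The inequality follows from (3.8) with $\delta=0$ and from (3.2). Its right side is $o(n)$ because $\inf\Psi_d=0$.

Let $z\in\operatorname{Fix}(S)$. By (3.14), the right side is at most $K\|x_1-z\|^2$. By (3.6), $\{x_n\}$ is bounded and $\sum E(x_n)<\infty$. Applying (3.7) to the indices from $\lceil n/2\rceil$ to $n$, we get $n\|Rx_n\|\to0$. Finally, (3.2) and (3.3) give
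$$\tfrac\kappa4\|p(x_n)-d\|^2\le\|Rx_n\|\,\|x_n-z\|=o(1/n).\qquad\square$$

## 4. Applications

We first return to the iteration of Theorem 1. The lower bounds in the next theorem hold, in particular, whenever each of the problems $0\in Fx$ and $0\in(A+B)x$ has a solution of its own.

**Theorem 10.** *Let $\varphi$ and $f$ be proper lower semicontinuous convex functions on $H$. Let $h:H\to\mathbb R$ be convex and differentiable, with $\alpha$-inverse-strongly monotone gradient. Put $F=\partial\varphi$, $B=\partial f$ and $A=\nabla h$, and suppose that $\varphi$ and $h+f$ are bounded below. Let $r>0$, $0<\lambda\le2\alpha$ and $0\le a\le\beta_n\le b<1$, where $a>0$ if $\lambda=2\alpha$. Let $\{\alpha_n\}\subset[0,1]$ be nonincreasing with $\alpha_n\to0$. For $x_1\in H$, define*
$$u_n=T_rx_n,\qquad z_n=J_\lambda(I-\lambda A)u_n,$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)z_n\}.$$
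*Then there are $v,c\in H$, depending only on $\varphi,f,h,\lambda,r$, such that*
$$x_n-u_n\to v,\qquad z_n-u_n\to v,\qquad Au_n\to c$$
*strongly. Assertions (i) and (ii) of Theorem 8 hold with $S=J_\lambda(I-\lambda A)T_r$.*

*Furthermore, $v=0$ if and only if $\varphi$ and $h+f$ have minimizing sequences whose difference tends to zero. In that case $\{u_n\}$ and $\{z_n\}$ are such sequences.*

*Proof.* Put $\psi_1=\widehat{r\varphi}$, $\psi_2=\lambda h$ and $\psi_3=\widehat{\lambda f}$. Then (H) holds with $L_1=L_3=1$ and $L_2=\max\{1,\lambda/\alpha\}$, and $S=J_\lambda(I-\lambda A)T_r$. By Lemma 3, there is $c'\in H$ with
$$h^*(c')+f^*(-c')=-\inf(h+f).$$
The conjugates $\psi_i^*$ are finite at the components of $d'=(0,\lambda c',-\lambda c')\in Z$. Hence $\Psi$ is bounded below. Theorem 8 gives the first part, with $v=d^1$ and $c=d^2/\lambda$.

Suppose that $\varphi(y_j)\to\inf\varphi$, $(h+f)(y_j')\to\inf(h+f)$ and $y_j-y_j'\to0$. By (2.3),
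$$\Psi_{d'}(y_j')\le r\big(\varphi(y_j)-\inf\varphi\big)+\tfrac12\|y_j-y_j'\|^2+\lambda\big((h+f)(y_j')-\inf(h+f)\big)\to0 .$$
The uniqueness in Lemma 5 gives $d=d'$, so $v=0$.

Conversely, let $v=0$. Then $d=(0,\lambda c,-\lambda c)$, and Theorem 8 and (2.3) give
$$\varphi(u_n)\to\inf\varphi,\qquad D_h(u_n,c)\to0,\qquad D_f(z_n,-c)\to0.$$
By Lemma 2,
$$D_h(z_n,c)\le D_h(u_n,c)+\langle Au_n-c,z_n-u_n\rangle+\tfrac1{2\alpha}\|z_n-u_n\|^2\to0.$$
Therefore $(h+f)(z_n)\to-h^*(c)-f^*(-c)\le\inf(h+f)$, and $\{z_n\}$ is a minimizing sequence. $\square$

Next we consider cyclic projections. No assumption is made on the position of the sets.

**Theorem 11.** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $H$ and let $S=P_{C_m}\cdots P_{C_1}$. For $x\in H$, put $x_n^0=S^nx$ and $x_n^i=P_{C_i}x_n^{i-1}$. Then there are $d^1,\dots,d^m\in H$, independent of $x$, such that*
$$x_n^{i-1}-x_n^i\to d^i\quad\text{strongly},\qquad i=1,\dots,m.$$
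*There is a constant $K_m$, depending only on $m$, such that for $n\ge1$,*
$$\|S^{n+1}x-S^nx\|\le\frac{K_m}{\sqrt n}\max_i\operatorname{dist}(x,C_i).\tag{4.1}$$
*If $\operatorname{Fix}(S)\ne\emptyset$ and $\rho=\operatorname{dist}(x,\operatorname{Fix}(S))$, then*
$$\|S^{n+1}x-S^nx\|\le\frac{K_m\rho}n,\qquad\|x_n^{i-1}-x_n^i-d^i\|\le\frac{K_m\rho}{\sqrt n},\tag{4.2}$$
*and these two quantities are $o(1/n)$ and $o(1/\sqrt n)$, respectively.*

*Proof.* Take $\psi_i=\frac12\operatorname{dist}(\cdot,C_i)^2\ge0$, so that $I-\nabla\psi_i=P_{C_i}$. Then (H) holds with $L_i=1$, $a=b=0$ and $\kappa=\frac12$. Inequality (4.1) follows from (3.8) with $N=n$, $\delta=0$ and $y=x_0=x$. The other assertions follow from Theorems 8 and 9. $\square$

Up to sign and numbering, the $d^i$ are the difference vectors of [1].

The exponents in (4.1) and (4.2) are optimal already for $m=2$. Given $n$, take two lines through the origin of $\mathbb R^2$ at an angle $\theta$ with $\sin^2\theta=1/(n+1)$, and a unit vector $x\in C_2$. Then $d=0$, $\rho=1$, $\operatorname{dist}(x,C_1)=\sin\theta$ and $\cos^{2n}\theta\ge1/e$, while
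$$\|S^{n+1}x-S^nx\|=\sin^2\theta\cos^{2n}\theta,\qquad\|x_n^0-x_n^1\|=\sin\theta\cos^{2n}\theta .$$

## 5. Counterexamples

In this section $H=\mathbb R^2$, $A=0$, $g=0$, $\lambda=r=1$, and $F$ is the normal cone operator of $C=\mathbb R\times\{0\}$. Thus $T_r=P_C$. The sequences $\{x_n\}$, $\{u_n\}$ and $\{z_n\}$ are defined as in Theorem 10.

The first example shows that the lower bound on $h+f$ cannot be omitted. It also shows that $B$ cannot be an arbitrary maximal monotone operator, even one with a zero.

**Example 12.** *Let $G=I$. There are a subdifferential $B_1$ and a maximal monotone operator $B_2$ with $B_2^{-1}0\ne\emptyset$ with the following property. For $B=B_1$ or $B=B_2$, for every $x_1$, and for all parameters with $0\le\beta_n\le b<1$ and $0\le\alpha_n\to0$, the cluster points of $\{u_n-z_n\}$ form the segment $\{0\}\times[\frac32,\frac52]$.*

*Proof.* For $\sigma>0$, put $\omega(\sigma)=2+\frac12\sin(\log\sigma)$ and
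$$z(\sigma)=(\sigma,-\omega(\sigma)),\qquad q(\sigma)=(-1/\sigma,\omega(\sigma)),\qquad\chi(\sigma)=-\log\sigma-\tfrac12\omega(\sigma)^2.$$
With $u=\log(\sigma/\sigma')$, a direct computation gives
$$\chi(\sigma)-\chi(\sigma')-\langle q(\sigma'),z(\sigma)-z(\sigma')\rangle=e^u-1-u-\tfrac12\big(\omega(\sigma)-\omega(\sigma')\big)^2 .$$
This is nonnegative. Indeed, the subtracted square term is at most $\min\{u^2/8,1/2\}$, whereas $e^u-1-u\ge u^2/2+u^3/6\ge u^2/6$ for $u\ge-2$, and $e^u-1-u\ge1$ for $u\le-2$. Hence
$$f(z)=\sup_{\sigma>0}\{\chi(\sigma)+\langle q(\sigma),z-z(\sigma)\rangle\}$$
is proper, lower semicontinuous and convex, with $f(z(\sigma))=\chi(\sigma)$ and $q(\sigma)\in\partial f(z(\sigma))$. Put $B_1=\partial f$.

We also have
$$\langle q(\sigma),z(\sigma)-(0,-4)\rangle=-1+\omega(\sigma)(4-\omega(\sigma))>0.$$
So the pairs $(z(\sigma),q(\sigma))$ together with $((0,-4),0)$ form a monotone set. Let $B_2$ be a maximal monotone extension of it.

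Let $s_n$ be the first coordinate of $x_n$, and define $\sigma_n>0$ by $\sigma_n-1/\sigma_n=s_n$. Then $u_n=z(\sigma_n)+q(\sigma_n)$. For both operators it follows that $z_n=z(\sigma_n)$ and
$$u_n-z_n=q(\sigma_n),\qquad s_{n+1}=s_n+(1-\beta_n)\Big(\frac1{\sigma_n}-\alpha_n\sigma_n\Big).$$

Fix $L\ge2$ and consider indices so large that $\alpha_n\le1/(2L^2)$. If $\sigma_n\le L$, then $s_{n+1}\ge s_n+(1-b)/(2L)$. If $\sigma_n>L$, then $s_{n+1}\ge(1-\alpha_n)\sigma_n-1/\sigma_n\ge L/2$. Hence $s_n\ge L/2$ eventually, and so $s_n\to\infty$.

The recursion now gives $\sigma_{n+1}/\sigma_n\to1$. Thus $\log\sigma_n$ tends to infinity with increments tending to zero, and the cluster points of $\omega(\sigma_n)$ fill $[\frac32,\frac52]$. $\square$

The second example shows that the conditions on $\{\alpha_n\}$ in Theorem 1 do not suffice for Theorem 10.

**Example 13.** *Let $B$ be the normal cone operator of $D=\{(s,t):s>0,\ st\ge1\}$, let $G(s,t)=(2s+t,s+2t)$, and let $\beta_n=\frac12$. For every $x_1$ there is a sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ such that $\{x_n-u_n\}$ is unbounded.*

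*Proof.* The sets $C$ and $D$ are disjoint and at distance zero. Hence $v=0$ in Theorem 10. By (3.14), a fixed point of $S=P_DP_C$ would lie in $C\cap D$, so there is none.

We choose the parameters in consecutive blocks. In the $j$th block, begin by using the values $2^{-i}/(j+1)$ for $i=1,2,\dots$. If this were continued indefinitely, Theorem 10 would give $\|x_n\|\to\infty$, $x_n-u_n\to0$ and $z_n-u_n\to0$. We can therefore stop at an index $n$ where the second coordinates of $x_n$ and $z_n$ have modulus at most $1$, and the first coordinate of $z_n$ has modulus at least $(j+1)^2$.

End the block with $\alpha_n=1/(j+1)$. Computing the second coordinate of $x_{n+1}$ gives
$$\|x_{n+1}-u_{n+1}\|\ge\frac{j+1}2-1.$$
All parameters in the $j$th block are at most $1/(j+1)$, and the last one equals $1/(j+1)$. Hence $\alpha_n\to0$ and $\sum\alpha_n=\infty$. $\square$
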